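# Quadratic convex reformulation of mixed-integer programs from general semidefinite relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MIQCR method of Billionnet, Elloumi and Lambert turns a bounded mixed-integer quadratic program into one with a convex quadratic objective and with linear constraints that do not depend on the objective. Its best continuous bound is the value of one particular semidefinite relaxation. We extend this theorem to general semidefinite relaxations, which may have auxiliary variables and any number of matrix inequalities.

For pure integer programs, we construct in polynomial time a reformulation that reaches the bound of any rational relaxation in which the feasible points have short rational lifts. We also prove a converse. For an arbitrary relaxation with real data, and for mixed-integer programs whose objective is convex in the continuous variables, we prove that some reformulation reaches the bound up to $\varepsilon$ times the norm of the objective. Its size is polynomial in the size of the constraints, the order of the relaxation and $\log(1/\varepsilon)$. With continuous variables, this error cannot be avoided at polynomial size if all feasible points are kept.

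Finally, we give 0-1 programs on which $O(n^2)$ constraints close the gap, whereas reformulations that convexify only in polynomials of degree less than $n/2$ need exponentially many.

**Key words:** mixed-integer programming, quadratic programming, convex reformulation, semidefinite programming, extended formulations

## 1 Introduction

We study the program

$$
(MQP)\quad \min\{h(x)=x^TQx+c^Tx \;:\; x\in\mathcal X\},
$$

$$
\mathcal X=\{x\in\mathbb R^N:\ Ax=b,\ Dx\le e,\ 0\le x\le u,\ x_i\in\mathbb N\ (i\in I)\}.
$$

Here $Q$ is symmetric, and $J=\{1,\dots,N\}\setminus I$ indexes the continuous variables. The constraints are rational, $u_i$ is a positive integer for $i\in I$, and $\mathcal X\neq\emptyset$. The *size* of a rational object is its binary encoding length, and $\tau$ is the size of the constraints. We write

$$
\ell_h(x,Y)=\langle Q,Y\rangle+c^Tx,\qquad \|h\|=\sum_{i,j}|q_{ij}|+\sum_i|c_i|,\qquad U=\max\{1,\lceil u_1\rceil,\dots,\lceil u_N\rceil\}.
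$$

Quadratic convex reformulation makes a semidefinite bound available to a solver that handles only convex quadratic objectives and linear constraints. It goes back to the eigenvalue shift of Hammer and Rubin [12] and to the QCR method [4] for 0-1 programs. Billionnet, Elloumi and Lambert [2] treated $(MQP)$ when the submatrix $Q_{JJ}$ is positive semidefinite. They proved that the best reformulation in their scheme, MIQCR, has the bound of Shor's relaxation strengthened by the McCormick inequalities and a few other linear constraints.

Later work covers quadratic constraints [3], triangle inequalities [15], 0-1 polynomials through variables that represent monomials [8], and facially reduced relaxations [13]. In each case, the semidefinite constraint that is moved into the objective is a moment matrix, which has rank one at the feasible points. Many relaxations contain matrix inequalities of other kinds, such as the localizing matrices of the Lasserre hierarchy. We therefore ask which bounds a convex reformulation of polynomial size can reach, when its constraints do not depend on the objective.

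We obtain the following answers.

- Let $J=\emptyset$. The bound of every rational relaxation whose auxiliary variables can be given short rational values at each point of $\mathcal X$ is reached without loss. The constraints are built in polynomial time, and a dual solution gives an objective with at least its value as bound (Theorems 1 and 2).
- Conversely, the best bound over *all* convex quadratic objectives on a given formulation is the value of a semidefinite relaxation. For $J=\emptyset$ and rational data, this relaxation is of the kind just described (Theorem 3).
- For every relaxation of order $s$, with no assumption on its data, there exists a formulation of size polynomial in $\tau$, $s$ and $\log(1/\varepsilon)$ that reaches its bound up to $\varepsilon\|h\|$ for all $h$ with $Q_{JJ}\succeq0$. When $J=\emptyset$, it has the same binary variables as MIQCR (Theorem 4).
- Adding polynomially many linear constraints and low-degree monomials to MIQCR does not give these bounds (Theorem 5). When $J\ne\emptyset$, the error in Theorem 4 is necessary, and the leading term in its number of new binary variables cannot be lowered in general (Theorem 6).

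Our tools come from the theory of extended formulations. We use semidefinite factorizations [9, 10], their rescaling by Briët, Dadush and Pokutta [6], and a rounding argument of Rothvoß [18], who also used it to derive small circuits from small linear formulations. Lee, Raghavendra and Steurer [16] relate semidefinite relaxations to sums of squares over an abstract space of functions. A reformulation requires more: these functions must be the variables of a small mixed-integer linear system, and the objective must be reproduced exactly.

Section 2 recalls MIQCR and fixes the definitions. Section 3 treats the pure integer case, and Section 4 treats continuous variables and real data. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 The MIQCR method [2] and its general form

MIQCR introduces the binary expansion

$$
x_i=\sum_{k=0}^{\lfloor\log_2u_i\rfloor}2^kt_{ik},\qquad t_{ik}\in\{0,1\}\qquad(i\in I). \tag{1}
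$$

If $t\in\{0,1\}$ and $|\beta|\le\Gamma$, the equation $\pi=t\beta$ is equivalent to

$$
|\pi|\le\Gamma t,\qquad |\pi-\beta|\le\Gamma(1-t). \tag{2}
$$

For $J=\emptyset$, linear constraints of this type force $Y=xx^T$. The objective is then perturbed by multiples of $x_ix_j-Y_{ij}$ and of $\|Ax-b\|^2$ so that it becomes convex. Theorems 2 and 4 of [2] identify the best resulting bound with the value of a semidefinite program whose only nonlinear constraint is $Y\succeq xx^T$.

We keep the form of this method and allow other variables.

**Definition 1.** A *linear formulation* $F$ of $\mathcal X$ is a linear system that defines a polytope $\overline P$ in variables $\xi$ that include $x$, together with a list of variables declared binary. The bounds $0$ and $1$ on these variables belong to the system. The set $P$ of points of $\overline P$ at which they are binary must project onto $\mathcal X$.

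A *convex reformulation* of $h$ on $F$ is a convex polynomial $g(\xi)$ of degree at most two with $g(\xi)=h(x)$ for all $\xi\in P$. Its *bound* is $\min_{\overline P}g$. We denote by $v_F(h)$ the supremum of these bounds, with $\sup\emptyset=-\infty$.

As in [2], one formulation must serve all objectives. Without this requirement, any valid bound $\gamma$ could be obtained from a linearization by adding the constraint $\ell_h\ge\gamma$.

**Definition 2.** A *semidefinite relaxation* $R$ of order $s$ is an affine map $M(x,Y,w)$ into the symmetric matrices of order $s$ such that every $x\in\mathcal X$ has a *lift*, that is, a vector $w$ with $M(x,xx^T,w)\succeq0$. Its bound is

$$
v_R(h)=\inf\{\ell_h(x,Y):M(x,Y,w)\succeq0\}.
$$

Linear constraints and multiple matrix inequalities are written as diagonal blocks of $M$.

## 3 Dealing with general relaxations: the pure integer case

### 3.1 A scheme based on a factor of the matrix

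The idea is to introduce a matrix $B$ of new variables with $BB^T=M(x,Y,w)$. Burer and Monteiro [7] use such a factor in a nonlinear program. Here the equation will be enforced by linear constraints, and only at the points of $P$.

**Lemma 1.** *Given a rational symmetric matrix $W$, one can decide in polynomial time whether $W\succeq0$ and, if so, find a rational rectangular matrix $B$ with $W=BB^T$.*

*Proof.* Symmetric Gaussian elimination decides whether $W\succeq0$ in polynomial time. If so, it gives $W=\sum_kd_kv_kv_k^T$ with rational vectors $v_k$ and rationals $d_k>0$. Write $d_k=p/q=pq/q^2$ and expand the integer $pq$ in base two. Each power of two is a square or the sum of two equal squares. Hence $d_k$ is a sum of at most $2(1+\log_2pq)$ rational squares $\rho^2$. The vectors $\rho v_k$ are the columns of $B$. □

The next lemma adds rational outputs to Valiant's encoding of circuits by linear inequalities (see [1]).

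**Lemma 2.** *Let a Boolean circuit compute a rational vector $\beta(t)$ from a binary vector $t$. Each entry is given as $(p^+-p^-)/q$ by the bits of integers $p^\pm\ge0$ and $q\ge1$. One can build in polynomial time a bounded linear system in $t$, $\beta$ and further continuous variables that has exactly one solution for each binary $t$. In this solution, $\beta=\beta(t)$.*

*Proof.* Use one variable in $[0,1]$ per gate. A negation is written $y=1-y'$. A conjunction is written $y\le y'$, $y\le y''$, $y\ge y'+y''-1$. For binary $t$, induction shows that each variable takes the value of its gate.

For an output entry $\beta$, let $q_k$ be the variables holding the bits of $q$, and let $\Gamma$ be a power of two that bounds $p^\pm$. Impose $|\beta|\le\Gamma$, impose $\pi_k=q_k\beta$ by (2), and add the linear equation $\sum_k2^k\pi_k=p^+-p^-$. For binary $t$, it reads $q\beta=p^+-p^-$. □

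**Theorem 1.** *Let $J=\emptyset$, and let $R$ be a rational semidefinite relaxation in which every $x\in\mathcal X$ has a rational lift of size at most $L$. In time polynomial in $\tau$, $L$ and the size of $R$, one can build a linear formulation $F$ of $\mathcal X$ whose variables include $Y$, $w$ and a matrix $B$, and such that*

$$
Y=xx^T\quad\text{and}\quad M(x,Y,w)=BB^T\qquad\text{on }P. \tag{3}
$$

*If a circuit of size at most $L$ that computes a lift from the bits of $x$ is given, the only binary variables of $F$ are those of (1).*

*Proof.* Let $t$ be as in (1), and let $t'$ be a vector of $O(L)$ bits that encodes a candidate lift. Consider the following algorithm with input $(t,t')$. It computes $x$ and $Y=xx^T$, decodes $w$ from $t'$, and applies Lemma 1 to $M(x,Y,w)$. If the decoding succeeds and the matrix is positive semidefinite, it outputs $Y$, $w$, $B$ and a flag equal to $1$. Otherwise it outputs zeros. We pad $B$ with zero columns so that its dimensions do not depend on the input.

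The algorithm runs in polynomial time, so a circuit for it can be built in polynomial time. Let $F$ consist of the system of Lemma 2 for this circuit, the linear constraints of $\mathcal X$, the equations (1), and the equation that sets the flag to $1$. Declare $t$ and $t'$ binary.

Every point of $P$ satisfies $x\in\mathcal X$ and (3). Conversely, every $x\in\mathcal X$ extends to a point of $P$, by letting $t'$ encode a short lift. If a circuit for the lift is given, we use its output in place of $t'$. □

The last case includes every fixed level of the Lasserre hierarchy, with its localizing matrices, since $w$ is then a list of monomials in $x$.

For $Z\succeq0$, we now define

$$
h_Z(\xi)=\ell_h(x,Y)+\langle Z,\;BB^T-M(x,Y,w)\rangle .
$$

By (3), $h_Z=h$ on $P$. The quadratic part of $h_Z$ is $\sum_kB_k^TZB_k$, where the $B_k$ are the columns of $B$. Thus $h_Z$ is a convex reformulation of $h$. For the block $\begin{pmatrix}1&x^T\\x&Y\end{pmatrix}$, the single column $\binom1x$ is a factor, and it gives the perturbations $x_ix_j-Y_{ij}$ of MIQCR.

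### 3.2 Finding the best reformulation

A feasible solution of the dual of $R$ is a pair $(Z,\gamma)$ such that $Z\succeq0$ and $\ell_h-\langle Z,M\rangle$ is identically equal to $\gamma$.

**Theorem 2.** *Let $R$ and $F$ be as in Theorem 1. For every objective $h$,*

$$
v_F(h)\ \ge\ \sup_{Z\succeq0}\ \min_{\overline P}h_Z\ =\ \min\{\ell_h(x,Y):\xi\in\overline P,\ M(x,Y,w)\succeq BB^T\}\ \ge\ v_R(h).
$$

*If $(Z,\gamma)$ is feasible for the dual of $R$, the bound of $h_Z$ is at least $\gamma$.*

*Proof.* The first inequality holds because each $h_Z$ is a convex reformulation. The function $h_Z(\xi)$ is convex and continuous in $\xi$ and affine in $Z$, and $\overline P$ is compact and convex. By the minimax theorem, we may exchange the supremum and the minimum. For fixed $\xi$, the supremum over $Z\succeq0$ is $\ell_h(x,Y)$ if $M\succeq BB^T$, and $+\infty$ otherwise. This proves the equality. The last inequality follows from $BB^T\succeq0$.

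For a dual feasible pair, $h_Z=\gamma+\langle Z,BB^T\rangle\ge\gamma$ everywhere. □

We next determine the best bound over all convex reformulations. Let $F$ be any linear formulation, where $J$ may be nonempty. Write its inequalities as $\mu_k(\xi)\ge0$ for $k=1,\dots,r$.

**Lemma 3.** *The objective $h$ has a convex reformulation $g$ on $F$ with bound at least $\gamma$ if and only if*

$$
h-\gamma=\sigma+\sum_{k=1}^r\lambda_k\mu_k\qquad\text{on }P, \tag{4}
$$

*where $\lambda\ge0$ and $\sigma$ is a sum of squares of affine functions of $\xi$. Given $g$, these affine functions can be chosen to involve only the variables in the quadratic part of $g$.*

*Proof.* If (4) holds, take $g=\gamma+\sigma+\sum_k\lambda_k\mu_k$. Conversely, let $H\succeq0$ be the matrix of the quadratic part of $g$, and let $\xi^*$ minimize $g$ on $\overline P$. Then

$$
g(\xi)-\gamma=\big[g(\xi^*)-\gamma+(\xi-\xi^*)^TH(\xi-\xi^*)\big]+\nabla g(\xi^*)^T(\xi-\xi^*).
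$$

Take the bracket as $\sigma$. The last term is affine and has minimum $0$ on $\overline P$. By linear programming duality, it equals $\sum_k\lambda_k\mu_k$ on $\overline P$ for some $\lambda\ge0$. □

Let $\mathcal H$ be the affine hull of $\{(\xi,\xi\xi^T):\xi\in P\}$. The following constraints, in which $Y$ is the block of $\Xi$ indexed by $x$, define a semidefinite relaxation:

$$
(R_F)\qquad (\xi,\Xi)\in\mathcal H,\qquad \mu_k(\xi)\ge0\ \ (k=1,\dots,r),\qquad \begin{pmatrix}1&\xi^T\\ \xi&\Xi\end{pmatrix}\succeq0 .
$$

The first part of the next theorem is a general form of the duality used in [2, 17].

**Theorem 3.** *For every linear formulation $F$ and every $h$, we have $v_F(h)=v_{R_F}(h)$. If this value is finite, some convex reformulation attains it.*

*If $F$ is rational, $R_F$ has a rational description of size polynomial in the size of $F$. If also $J=\emptyset$, every $x\in\mathcal X$ has a rational lift of polynomial size in $R_F$.*

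*Proof.*

1. *Attainment.* Let $V$ be the space of restrictions to $P$ of polynomials of degree at most two. Let $C\subseteq V$ be the convex cone of right-hand sides of (4). We show that $C$ is closed.

   Choose a finite set $S\subseteq P$ on which no nonzero member of $V$ vanishes identically. Let $\varphi$ be a basis of the affine functions on $P$ that is orthonormal for summation over $S$. Each $\sigma$ equals $\varphi^TG\varphi$ for some $G\succeq0$, and $\operatorname{tr}G=\sum_S\sigma$. Discard the $\mu_k$ that vanish on $P$. The others satisfy $\sum_S\mu_k>0$.

   All terms on the right of (4) are nonnegative on $P$. So $G$ and $\lambda$ stay bounded along any convergent sequence in $C$, and passing to a subsequence shows that the limit is in $C$. Hence $\{\gamma:h-\gamma\in C\}$ is closed. It is bounded above, and Lemma 3 gives attainment.

2. *Equality.* The linear forms $\mathcal L$ on $V$ with $\mathcal L(1)=1$ are the affine combinations of evaluations at points of $P$. They therefore correspond to the points of $\mathcal H$. Such a form is nonnegative on $C$ exactly when the corresponding point is feasible for $R_F$, and $\mathcal L(h)=\ell_h(x,Y)$.

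   If $h-\gamma\in C$, it follows that $v_{R_F}(h)\ge\gamma$. If $h-\gamma\notin C$, separation gives a form $\mathcal L$ that is nonnegative on $C$ and has $\mathcal L(h-\gamma)<0$. After adding a small positive multiple of an evaluation and rescaling, we may assume $\mathcal L(1)=1$. Thus $v_{R_F}(h)<\gamma$.

3. *Size.* The set $P$ is a finite union of polytopes whose vertices have polynomial size. A quadratic function that vanishes at the vertices of a polytope and at the midpoints of all pairs of vertices vanishes on the polytope. So $\mathcal H$ has an affine basis of points of polynomial size, and hence a system of equations of polynomial size.

   If $J=\emptyset$, fix $x\in\mathcal X$ and compatible values of the binary variables. A vertex $\xi$ of the remaining polytope gives the short lift $(\xi,\xi\xi^T)$. □

We do not claim that $\mathcal H$ can be computed efficiently. Theorems 1–3 give the following characterization, which shows that the hypothesis of Theorem 1 excludes no bound that a rational formulation of polynomial size can reach.

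**Corollary 1.** *Consider a family of pure integer feasible sets, with a target bound $\phi(h)$ for each set and each objective. The following are equivalent.*

1. *There are rational linear formulations of polynomial size with $v_F\ge\phi$.*
2. *There are rational semidefinite relaxations of polynomial size, with rational lifts of polynomial size, such that $v_R\ge\phi$.*

## 4 Dealing with continuous variables and real data

We now allow $J\neq\emptyset$ and drop all assumptions on $R$. Its data and its lifts may be irrational or arbitrarily large, and it need not be strictly feasible.

**Theorem 4.** *Let $R$ be any semidefinite relaxation of order $s$, and let $0<\varepsilon<1$. There exists a rational linear formulation $F$ of $\mathcal X$, of size polynomial in $\tau$, $s$ and $\log(1/\varepsilon)$, such that*

$$
v_F(h)\ \ge\ v_R(h)-\varepsilon\|h\|\qquad\text{for every $h$ with }Q_{JJ}\succeq0.
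$$

*Its binary variables are those of (1), together with at most $\log_2(1/\varepsilon)+O(\log(2NsU))$ for each continuous variable.*

We first add to $R$ the bounds

$$
0\le x_i\le U,\qquad 0\le Y_{ij}\le U^2. \tag{5}
$$

This does not decrease $v_R$. It increases the order by $O(N^2)$, and we still call the order $s$. By homogeneity, it suffices to treat $\|h\|\le1$. Then $|v_R(h)|\le U^2$, and $0\le h(x)-v_R(h)\le2U^2$ on $\mathcal X$.

The next lemma combines the factorization theorem of [9, 10] with a rescaling as in [6]. We include a proof because our index sets are infinite.

**Lemma 4.** *There are positive semidefinite matrices $W_x$ $(x\in\mathcal X)$ and $Z_h$ $(\|h\|\le1)$ of order $s$ such that*

$$
h(x)-v_R(h)=\langle Z_h,W_x\rangle,\qquad \operatorname{tr}W_x\le s,\qquad \operatorname{tr}Z_h\le2U^2 .
$$

*Proof.* Take a feasible point of $R$ at which $M$ has maximum rank, and let the columns of $T$ be an orthonormal basis of the range of $M$ there. The range of $M$ at any other feasible point lies in that of $T$, since otherwise the midpoint would have larger rank.

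Let $\mathcal A$ be the affine space of points $(x,Y,w)$ at which the range of $M$ lies in that of $T$. Then $R$ is equivalent to the constraint $T^TMT\succeq0$ on $\mathcal A$, which is strictly feasible. By strong duality, there is $Z_h\succeq0$ with

$$
\ell_h-v_R(h)=\langle Z_h,T^TMT\rangle\qquad\text{on }\mathcal A.
$$

Let $W_x$ be the value of $T^TMT$ at a lift of $x$. This gives the identity, and it remains to bound the traces.

Compress both families to the sum of the ranges of the $Z_h$. The inner products are unchanged. Some finite average of the $Z_h$ is now positive definite, so the family $(W_x)$ is bounded. Compress again, to the sum of the ranges of the $W_x$. If the resulting space is zero, take all matrices to be zero. Otherwise, the closed convex hull of the $W_x$ is compact and contains a positive definite matrix.

Let $W^*$ maximize the determinant on this hull. Replace $W_x$ by $(W^*)^{-1/2}W_x(W^*)^{-1/2}$ and $Z_h$ by $(W^*)^{1/2}Z_h(W^*)^{1/2}$. The maximizer is now the identity $\mathrm{Id}$. The first-order condition for $\log\det$ gives $\operatorname{tr}(W_x-\mathrm{Id})\le0$. Since $\mathrm{Id}$ belongs to the hull, $\operatorname{tr}Z_h=\langle Z_h,\mathrm{Id}\rangle\le2U^2$. Finally, pad the matrices with zeros to order $s$. □

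*Proof of Theorem 4.*

1. *Reduction to finitely many rational tests.* Let $\Omega$ be the set of triples $(x,Y,W)$ that satisfy (5) and $|W_{ij}|\le s$. For $\|h\|\le1$, define the affine function

   $$
   \Lambda_h(x,Y,W)=\langle Z_h,W\rangle-\ell_h(x,Y)+v_R(h).
   $$

   It has $m=1+N+N^2+s^2$ coefficients, each at most $2U^2$ in absolute value. Let $\eta$ be the largest power of two with $12mU\eta\le\varepsilon$.

   Among the $\Lambda_h$, choose a basis $\Lambda_1,\dots,\Lambda_{m'}$ of their span whose determinant, in fixed coordinates on the span, has absolute value at least half the supremum. Then $m'\le m$. By Cramer's rule, every $\Lambda_h$ equals $\sum_l\theta_l\Lambda_l$ with $|\theta_l|\le2$. Round each $\Lambda_l$ to a rational affine function $\widetilde\Lambda_l$ of polynomial size with $|\widetilde\Lambda_l-\Lambda_l|\le\eta$ on $\Omega$. At every point of $\Omega$, we then have

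   $$
   \max_l|\widetilde\Lambda_l|\le4U\eta\quad\Longrightarrow\quad|\Lambda_h|\le10mU\eta\ \text{ for all }\|h\|\le1. \tag{6}
   $$

2. *A circuit for the factor.* Let $\tilde x_i$ be given by the expansion (1) for $i\in I$. For $j\in J$, let

   $$
   \tilde x_j=\eta\sum_{k=0}^{\lfloor\log_2(U/\eta)\rfloor}2^kt_{jk}
   $$

   with new binary variables $t_{jk}$. Given $t$, put $\widetilde Y=\tilde x\tilde x^T$ and consider

   $$
   \min\Big\{\max_l|\widetilde\Lambda_l(\tilde x,\widetilde Y,W)|\ :\ W\succeq0,\ \operatorname{tr}W\le s\Big\}. \tag{7}
   $$

   The feasible set contains the Frobenius ball of radius $1/2$ around $\mathrm{Id}/2$ and lies in the ball of radius $s$ around $0$. Membership is decidable in polynomial time. The objective is convex, with a Lipschitz constant of polynomial size.

   The ellipsoid method minimizes such a function on such a body in time polynomial in the input size and the number of digits of accuracy [11, Section 4.3]. It returns an almost feasible point, which we move slightly towards $\mathrm{Id}/2$. We thus obtain in polynomial time a rational feasible $W$ whose value is within $\eta$ of the minimum. Lemma 1 then gives $B$ with $W=BB^T$. So a circuit of polynomial size computes $(\widetilde Y,W,B)$ from $t$.

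3. *The formulation.* Let $F$ consist of the linear constraints of $\mathcal X$, the equations defining $\tilde x$, the system of Lemma 2 for this circuit, and

   $$
   x=\tilde x+\delta,\qquad \delta_i=0\ \ (i\in I),\qquad 0\le\delta_j\le\eta\ \ (j\in J),
   $$

   $$
   (\tilde x,\widetilde Y,W)\in\Omega,\qquad |\widetilde\Lambda_l(\tilde x,\widetilde Y,W)|\le4U\eta\quad(l=1,\dots,m'). \tag{8}
   $$

   For $1\le i\le N$ and $j\in J$, add a variable $y_{ij}\in[0,U\eta]$. Enforce $y_{ij}=\tilde x_i\delta_j$ on $P$ by applying (2) to the products $t_{ik}\delta_j$. Only $t$ is declared binary. The size and the number of binary variables are as stated, and every point of $P$ has $x\in\mathcal X$.

   Conversely, let $x\in\mathcal X$. Take $\tilde x_i=x_i$ for $i\in I$ and $\tilde x_j=\eta\lfloor x_j/\eta\rfloor$ for $j\in J$. By Lemma 4, for all $\|h\|\le1$,

   $$
   |\Lambda_h(\tilde x,\widetilde Y,W_x)|=|h(x)-h(\tilde x)|\le2U\eta .
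   $$

   The minimum in (7) is therefore at most $3U\eta$, and the matrix computed by the circuit satisfies (8). Thus $P$ projects onto $\mathcal X$.

4. *The objective.* For $\|h\|\le1$ with $Q_{JJ}\succeq0$, put

   $$
   g=\ell_h(\tilde x,\widetilde Y)+\langle Z_h,BB^T-W\rangle+c^T\delta+2\sum_{i=1}^N\sum_{j\in J}q_{ij}y_{ij}+\delta_J^TQ_{JJ}\delta_J .
   $$

   This function is convex. On $P$, it equals $h(\tilde x+\delta)=h(x)$. On $\overline P$, by (6) and (8), the sum of its first two terms is

   $$
   v_R(h)-\Lambda_h(\tilde x,\widetilde Y,W)+\langle Z_h,BB^T\rangle\ \ge\ v_R(h)-10mU\eta .
   $$

   The sum of the next two terms is at least $-2U\eta$, and the last term is nonnegative. The bound of $g$ is thus at least $v_R(h)-12mU\eta\ge v_R(h)-\varepsilon$. □

The error affects only the continuous bound: the reformulated program is exactly equivalent to $(MQP)$. Unlike Theorem 1, Theorem 4 is an existence statement, because we give no algorithm for step 1.

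*Remark 1.* The variables and constraints of MIQCR can be appended to $F$, with the same variables $t_{ik}$. Then $v_F(h)$ is also at least the MIQCR bound.

## 5 Comparison with earlier schemes and lower bounds

Linear formulations with linear objectives cannot match all small semidefinite relaxations [5]. We need lower bounds that allow a convex quadratic objective as well.

Let $a,x\in\{0,1\}^n$, and let $\kappa\in[0,1]$ be an affine function of further variables $z$. Our examples are

$$
f_a=(a^Tx-1)(a^Tx-\kappa)=\kappa\,(a^Tx-1)^2+(1-\kappa)\sum_{i\ne l}a_ia_lx_ix_l . \tag{9}
$$

A constant term in the objective only shifts all bounds, so we allow it. We have $0\le f_a\le n^2$. Moreover, $f_a=\kappa$ if $a^Tx=0$, and $f_a=0$ if $a^Tx=1$. In both examples below, a point with $x=0$ and $\kappa=0$ is feasible, so the optimal value is $0$.

One small relaxation is exact for all $f_a$. Write $[\,\cdot\,]$ for the linearization of a quadratic polynomial, and take a matrix $W$ indexed by $0,\dots,n$ with

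$$
W\succeq0,\quad W_{00}=\kappa,\quad W_{0i}=W_{ii}=[\kappa x_i],\quad W_{il}\le[x_ix_l],\quad [x_i^2]=x_i \tag{10}
$$

for distinct $i,l\ge1$. The matrix $W=\kappa\binom1x\binom1x^T$ is a lift. Under (10),

$$
[f_a]=\sum_{i\neq l}a_ia_l[x_ix_l]-\sum_ia_iW_{0i}+W_{00}\ \ge\ \binom{-1}{a}^TW\binom{-1}{a}\ \ge\ 0 .
$$

We use the following fact, due to Kaibel and Weltge [14, proof of Theorem 1]. If a product set in $\{0,1\}^n\times\{0,1\}^n$ contains no pair with $a^Tx=1$, it contains at most $2^n$ of the $3^n$ pairs with $a^Tx=0$.

**Lemma 5.** *Let $G(a,x)=\sum_{k=1}^r\alpha_k(a)\beta_k(x)$ with $\alpha_k,\beta_k\ge0$. Suppose that $G\le\Delta$ everywhere, that $G\ge1$ when $a^Tx=0$, and that $G<1/(2r)$ when $a^Tx=1$. Then*

$$
r\,(1+\log_2(r\Delta))\ge1.5^n .
$$

*Proof.* Ignore the terms with $\beta_k\equiv0$, and scale the others so that $\max\beta_k=1$. Then $\alpha_k\le\Delta$. For each $k$ and each integer $i$ with $0\le i\le\log_2(r\Delta)$, consider

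$$
\{a:\alpha_k(a)\ge2^i/r\}\times\{x:\beta_k(x)\ge2^{-i-1}\}.
$$

On this set $G\ge1/(2r)$, so it contains no pair with $a^Tx=1$.

If $a^Tx=0$, then $\alpha_k(a)\beta_k(x)\ge1/r$ for some $k$. The pair lies in the set given by this $k$ and by the $i$ with $2^i\le r\alpha_k(a)<2^{i+1}$. Hence these sets cover all $3^n$ such pairs, and each covers at most $2^n$. □

### 5.1 Schemes based on low-degree polynomials

We say that a convex reformulation has *degree at most $d$* if each variable in its quadratic part agrees on $P$ with a polynomial of degree at most $d$ in the original variables. The other variables and the linear constraints are unrestricted.

The objectives used in [2, 4, 13, 15] have degree one, also when slack variables are added. Those built from monomials of degree at most $d$, as in [8], have degree at most $d$. Some methods select constraints from a fixed family according to the objective. They are covered by taking the whole family, which can only raise the bound.

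**Theorem 5.** *Let $\mathcal X=\{(x,z)\in\{0,1\}^n\times\{0,1\}^n:\sum_iz_i\ge1\}$ and $\kappa=(\sum_iz_i-1)/(n-1)$. The following hold for all sufficiently large $n$.*

1. *There is a linear formulation with $O(n^2)$ variables and constraints on which every $f_a$ has a convex reformulation with bound $0$.*
2. *Let $1\le d<n/2$. On any linear formulation with $r\le1.2^n$ inequalities, there is an $a$ such that every convex reformulation of $f_a$ of degree at most $d$ has bound less than $-1/(8nr4^d)$.*

*Proof.*

1. We factor the matrix in (10) directly. Write $\sum_iz_i-1=\sum_j2^jt_j$ with $O(\log n)$ binary variables $t_j$. Using (2), enforce $p_{ji}=t_jx_i$, $y_{il}=x_ix_l$ and $\omega_{il}=(1-\kappa)y_{il}$, and add $\omega_{il}\ge0$. The function

   $$
   g_a=\frac1{n-1}\sum_j2^j\Big(\sum_ia_ip_{ji}-t_j\Big)^2+\sum_{i\ne l}a_ia_l\,\omega_{il}
   $$

   is convex and nonnegative on $\overline P$. By (9), it equals $f_a$ on $P$.

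2. Put $\varepsilon=1/(8nr4^d)$, and suppose that every $f_a$ has such a reformulation with bound at least $-\varepsilon$. Choose a point $\xi(x,z)\in P$ above each point of $\mathcal X$. By Lemma 3,

   $$
   f_a+\varepsilon=\sigma_a(x,z)+E_a(x,z)\quad\text{on }\mathcal X,\qquad E_a(x,z)=\sum_k\lambda_k(a)\,\mu_k(\xi(x,z)),
   $$

   where $\lambda_k(a)\ge0$ and $\sigma_a$ is a sum of squares of polynomials of degree at most $d$.

   Let $S$ be the set of nonzero binary vectors $z$ supported on the first $2d+1$ coordinates. The function

   $$
   G(a,x)=2n\sum_{z\in S}E_a(x,z)
   $$

   has the form required in Lemma 5, and $G\le4n^32^n$. If $a^Tx=1$, then $G\le2n|S|\varepsilon<1/(2r)$.

   Let $a^Tx=0$. The polynomial $p(z)=\kappa(z)+\varepsilon-\sigma_a(x,z)$ has degree at most $2d$. Its alternating sum over the cube $S\cup\{0\}$, which has dimension $2d+1$, is therefore zero. On $S$ we have $p=E_a\ge0$, while

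   $$
   p(0)\le-\frac1{n-1}+\varepsilon\le-\frac1{2n}.
   $$

   Thus $\sum_{z\in S}E_a(x,z)\ge|p(0)|\ge1/(2n)$, that is, $G(a,x)\ge1$. Lemma 5 now gives $1.5^n=O(n\,1.2^n)$, which is false for large $n$. □

### 5.2 The cost of continuous variables

Let now $\mathcal X=\{0,1\}^n\times[0,1]^m$ with $m\ge1$, and let $f_{a,j}$ be (9) with $\kappa=z_j$. These objectives have $Q_{JJ}=0$. One copy of (10) for each $j$ gives a relaxation of order $O(mn^2)$ that is exact for all of them. The next theorem has no restriction on the degree.

**Theorem 6.** *Let $n$ exceed a suitable absolute constant. Let $F$ be a linear formulation of this set $\mathcal X$ with $r\le1.2^n$ inequalities and with $\nu$ binary variables other than $x$ and its copies. If $v_F(f_{a,j})\ge-\varepsilon$ for all $a$ and $j$, then*

$$
\varepsilon\ \ge\ \frac{2^{-\nu/m}}{2mr}.
$$

*Proof.* Suppose that $\varepsilon$ is smaller. By Theorem 3 and Lemma 3, we have on $P$

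$$
f_{a,j}+\varepsilon=\sigma_{a,j}+E_{a,j},\qquad E_{a,j}=\sum_k\lambda_k(a,j)\,\mu_k ,
$$

with $\lambda_k(a,j)\ge0$ and $\sigma_{a,j}$ a sum of squares of affine functions.

Fix $x$. The points of $P$ with this value of $x$ form at most $2^\nu$ polytopes, whose projections on $z$ cover $[0,1]^m$. One projection has volume at least $2^{-\nu}$, and hence width at least $2^{-\nu/m}$ in some coordinate $j(x)$. So $P$ contains a segment from a point $\xi^-(x)$ to a point $\xi^+(x)$ along which $x$ is constant and $z_{j(x)}$ increases by at least $2^{-\nu/m}$.

On this segment, $f_{a,j}$ and $E_{a,j}$ are affine, so $\sigma_{a,j}$ is affine too. A sum of squares of affine functions that is affine on a segment is constant on it. If $a^Tx=0$, then $f_{a,j}=z_j$, and therefore

$$
E_{a,j(x)}(\xi^+(x))\ \ge\ E_{a,j(x)}(\xi^-(x))+2^{-\nu/m}\ \ge\ 2^{-\nu/m}.
$$

Put $G(a,x)=2^{\nu/m}\sum_jE_{a,j}(\xi^+(x))$. This function has the form required in Lemma 5. It is at least $1$ when $a^Tx=0$, and at most $2^{\nu/m}m\varepsilon<1/(2r)$ when $a^Tx=1$.

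The bounds on the binary variables give $\nu\le r$. Since $\overline P$ is a polytope of dimension at least $m$, we also have $m\le r$. Hence $G\le r2^r(n^2+1)$. Lemma 5 gives $1.5^n=O(r^2+r\log n)=O(1.44^n)$, which is false for large $n$. □

In particular, no formulation of polynomial size satisfies the inequality of Theorem 4 with $\varepsilon=0$ on these sets, whatever its coefficients.

For the number of binary variables, take $m=n$ and $\varepsilon=2^{-n}$ in Theorem 4. The construction uses at most $(1+o(1))n^2$ new binary variables. Since $\|f_{a,j}\|\le(n+1)^2$, Theorem 6 shows that every formulation of polynomial size with the same guarantee needs at least $(1-o(1))n^2$.

## 6 Conclusion and future research

MIQCR transfers one semidefinite bound to a convex quadratic objective over fixed linear constraints. We have shown that such a transfer is possible, at polynomial size, for general semidefinite relaxations. It is lossless for pure integer programs and rational relaxations with short rational lifts, and this describes all the bounds that rational formulations of polynomial size can reach. For arbitrary relaxations and objectives with $Q_{JJ}\succeq0$, the loss can be made exponentially small relative to $\|h\|$.

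The general constructions simulate circuits, so their sizes are large polynomials, and we report no computational results. Theorem 5 shows that a structured relaxation can have a much smaller factor. Finding such factors for the relaxations used in practice is a natural next step. We also leave open whether the error in Theorem 4 can be removed for pure integer programs without any assumption on the lifts.
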